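# Neighborhood-optimal Differential Privacy for Conjunctive Queries with Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Yi showed that the result size of a full conjunctive query can be released privately with an error that is optimal over a constant-radius neighborhood of the input. They asked whether a logarithmic radius suffices for queries with projections. We show that the right radius is $\Theta(\log\log N)$, and that it is attained in polynomial time, with a constant optimality ratio, for every union of conjunctive queries. We also determine the best ratio at constant radius. For self-join-free queries we prove a dichotomy: the optimal radius is either $O(1)$ or $\Theta(\log\log N)$, according to a syntactic condition.

## 1 Introduction

Let $q$ be a query and $\mathbf I$ a database instance with $N$ tuples, some of whose relations are private. We wish to release $f(\mathbf I)=|q(\mathbf I)|$, the number of distinct answers. The distance $d(\mathbf I,\mathbf I')$ is the least number of insertions, deletions and substitutions of private tuples that lead from $\mathbf I$ to $\mathbf I'$. Instances at distance $1$ are *neighbors*. A mechanism $\mathcal M$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if
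$$\Pr[\mathcal M(\mathbf I)\in Y]\le e^{\varepsilon}\Pr[\mathcal M(\mathbf I')\in Y]$$
for all neighbors $\mathbf I,\mathbf I'$ and all events $Y$. In particular, $N$ is private. We measure utility by the high-probability error
$$\mathrm{Err}(\mathcal M,\mathbf I)=\min\{\xi:\Pr[|\mathcal M(\mathbf I)-f(\mathbf I)|\le \xi]\ge 1-\gamma\}.$$
Throughout, $0<\varepsilon\le1$ and $0<\gamma\le1/4$. The query is fixed, and $\varepsilon,\gamma$ are constants except in bounds that display them.

### 1.1 Neighborhood-optimal DP Mechanisms

A constant mechanism is perfectly accurate on some instance, so optimality has to be judged against competitors that also work on nearby instances.

**Definition 1** ([1, 7]). Let $r,c\ge1$, possibly depending on $N$. An $\varepsilon$-DP mechanism $\mathcal M$ is *$(r,c)$-neighborhood optimal* if, for every $\mathbf I$ and every $\varepsilon$-DP mechanism $\mathcal M'$, some $\mathbf I'$ with $d(\mathbf I,\mathbf I')\le r$ satisfies
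$$\mathrm{Err}(\mathcal M,\mathbf I)\le c\cdot\mathrm{Err}(\mathcal M',\mathbf I').$$
We call $r$ the *radius* and $c$ the *ratio*.

Dong and Yi [7] obtained constant radius and ratio, in polynomial time, for full conjunctive queries (CQs). Their guarantee does not survive projection, that is, `COUNT(DISTINCT ...)` over a join. An answer can then have many derivations, so the count can be constant on a large neighborhood. This rules out optimality for the expected $\ell_2$-error, which is the measure they use. Their first open problem asks whether non-full CQs admit a logarithmic radius for the high-probability error.

There is also a computational obstacle. The best error over a neighborhood is governed by $LS^{(k)}$, the local sensitivity at distance $k$ (Section 2.3). Consider
$$q_1=\pi_x\big(R(x,y)\Join S(y)\big),\qquad R\text{ public},\ S\text{ private}.$$
Let $x$ range over the edges of a graph, let $R$ relate each edge to its endpoints and to one extra vertex, and let $S$ contain all vertices. Then computing $LS^{(k)}$ is the densest $k$-subgraph problem.

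### 1.2 DP Mechanisms for Non-full CQs

Our main result applies to all unions of conjunctive queries (UCQs), with projections, self-joins and inequalities. Let $w\ge1$ be the largest number of private atoms in a disjunct.

**Theorem 1.1.** *Every UCQ has*

1. *an $(O(\log\log N),\,O(1))$-neighborhood optimal $\varepsilon$-DP mechanism, and*
2. *a $(w,\,O((\log\log N)^w))$-neighborhood optimal $\varepsilon$-DP mechanism.*

*Both run in expected $\mathrm{poly}(N)$ time, with an exponent that depends only on the query.*

The radius in part 1 is exponentially smaller than the one asked for in [7]. Neither mechanism needs a prior bound on the instance size, the domain, or the contribution of a tuple.

The proof has two ingredients. First, the effect of *insertions* has a linear programming relaxation that changes slowly between neighbors. With it we can release the count with error $O(\log^w m)$ times an insertion sensitivity, where $m$ is the number of orders of magnitude that this sensitivity might have. Initially $m=O(\log N)$, which gives part 2.

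Second, the effect of $k$ *deletions* only has to be known within a factor $2^{O(k^2)}$, and such an estimate is cheap. It lets us privately reduce $m$ to $O(\log^2m)$. Repeating the reduction makes $m$ a constant, which gives part 1.

### 1.3 Lower Bounds

Both parts of Theorem 1.1 are tight, even for mechanisms with unlimited running time. Let
$$q_w=\pi_x\big(R(x,y_1,\dots,y_w)\Join S_1(y_1)\Join\cdots\Join S_w(y_w)\big),$$
with $R$ public and $S_1,\dots,S_w$ private.

**Theorem 1.2.** *If an $\varepsilon$-DP mechanism for $q_w$ is $(r,c)$-neighborhood optimal on all instances of size at most $N$, then $c\,r^w=\Omega((\log\log N)^w)$. The same holds for $(\varepsilon,\delta)$-DP with $\delta\le1/\log N$.*

Theorem 1.1 is also special to UCQs. A monotone query with one universal quantifier can already require radius $\Omega(\log N)$ (Section 5).

### 1.4 A Dichotomy for Self-join-free CQs

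Not every projection costs $\log\log N$. Section 6 defines when a private atom is *tame*, by a condition that can be checked in time polynomial in the query size.

**Theorem 1.3.** *Let $q$ be a self-join-free CQ without constants or inequalities. If all its private atoms are tame, then $q$ has an $(O(1),O(1))$-neighborhood optimal $\varepsilon$-DP mechanism running in expected polynomial time. Otherwise, every $\varepsilon$-DP mechanism that is $(r,c)$-neighborhood optimal on all instances of size at most $N$ has $cr=\Omega(\log\log N)$.*

Together with Theorem 1.1, this shows that the optimal radius at constant ratio is either $O(1)$ or $\Theta(\log\log N)$ for every such query.

### 1.5 Related Work

Smooth sensitivity [17], elastic sensitivity [13] and residual sensitivity [6, 7] calibrate noise to a smooth upper bound on the local sensitivity. Residual sensitivity supports projections, but can then be polynomially far from optimal. For example, take $q_1$ with $R$ the edge–vertex incidence relation of the complete graph on $n$ vertices and $S$ the set of all vertices. Then $LS^{(k)}\le k$, whereas the residual sensitivity is at least $n-1=\Theta(\sqrt N)$. On this instance our second mechanism returns the exact count with probability at least $1-\gamma$.

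The inverse sensitivity mechanism of Asi and Duchi [1] applies to every function. For counting queries, its standard analysis gives radius and ratio $O(\log N)$, and evaluating it directly takes time $N^{\Theta(\log N)}$. Linder, Raskhodnikova, Smith and Steinke [15] treat black-box functions, with a radius logarithmic in the size of the range under pure DP.

Efficient mechanisms that support projections are known under user-level privacy [3, 5, 10, 14]. Their guarantees refer to the contributions of the users in the instance, and do not imply Definition 1. The doubly logarithmic bound of [5] is a ratio for that different benchmark.

Our techniques owe most to the recursive mechanism of Chen and Zhou [3] and the shifted inverse mechanism of Fang, Dong and Yi [10]. Both use monotonicity to build a sequence of estimates that interleaves between neighbors, and both relax it by linear programming. Their sequences remove data. Ours adds data, and its relaxation is in the spirit of Sherali and Adams [18]. Recursively shrinking a private search problem goes back to Beimel, Nissim and Stemmer [2], under approximate DP. Our lower bounds use the packing method [11], and our error measure follows [12].

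## 2 Preliminaries

### 2.1 Conjunctive Queries

Values come from a countably infinite domain. A CQ has the form $\pi_{O}(R_1(\mathbf x_1)\Join\cdots\Join R_n(\mathbf x_n))$, where $O$ is the set of *output* variables. The other variables are *existential*. Except in Section 6, relation names may repeat, atoms may contain constants, and variables occurring in atoms may be subject to inequalities $x\ne y$. A UCQ is a finite union of CQs.

We view an instance as a set of tuples and regard its public part as fixed. We write $\mathbf I+t$ for $\mathbf I\cup\{t\}$, $\alpha$ for the largest arity, and $\mathrm{adom}(\mathbf I)$ for the set of values in $\mathbf I$ or $q$.

Consider a valuation of a disjunct that satisfies its inequalities and public atoms and produces the answer $a$. The set of private tuples that it uses is a *witness* of $a$. A witness has at most $w$ tuples, and $a\in q(\mathbf I)$ if and only if $\mathbf I$ contains a witness of $a$.

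### 2.2 Basic DP Mechanisms

We use the Laplace mechanism, adaptive composition and group privacy [8, 9]. As usual, exact sampling from the distributions involved is a primitive operation.

We also use the *exponential mechanism* [16]. Suppose that each candidate $z$ in a public finite set has a score $s(z)$ of sensitivity $1$, meaning that it changes by at most $1$ between neighbors. Choosing $z$ with probability proportional to $e^{-\varepsilon s(z)/2}$ is then $\varepsilon$-DP. If some candidate has score at most $K$, then
$$\Pr[z\text{ is chosen}]\le e^{-\varepsilon(s(z)-K)/2}.\tag{1}$$

### 2.3 Local Sensitivity and Insertion Sensitivity

Let $LS^{(k)}(\mathbf I)$ be the maximum of $|f(\mathbf J)-f(\mathbf J')|$ over neighbors $\mathbf J,\mathbf J'$ with $d(\mathbf I,\mathbf J)\le k$. The next lemma is standard. Part (a) is as in [7, 19], and part (b) uses McShane's Lipschitz extension.

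**Lemma 2.1.** *Fix $\mathbf I$ and $r\ge1$.*

*(a) Every $\varepsilon$-DP mechanism has error at least $LS^{(r-1)}(\mathbf I)/2$ on some instance within distance $r$ of $\mathbf I$.*

*(b) Some $\varepsilon$-DP mechanism has error at most $\varepsilon^{-1}\ln(1/\gamma)\,LS^{(2r)}(\mathbf I)$ on every instance within distance $r$ of $\mathbf I$.*

*Proof.* (a) Take neighbors attaining $LS^{(r-1)}(\mathbf I)$. If both errors were smaller than claimed, the two output distributions would give mass at least $1-\gamma$ to disjoint intervals. Privacy would imply $1-\gamma\le e^\varepsilon\gamma$, which is false.

(b) Let $\mathcal B$ be the ball of radius $r$ around $\mathbf I$, and let $L=LS^{(2r)}(\mathbf I)$. A shortest path between two members of $\mathcal B$ stays within distance $2r$ of $\mathbf I$, so $f$ is $L$-Lipschitz on $\mathcal B$. The function $\mathbf J\mapsto\min_{\mathbf J'\in\mathcal B}\{f(\mathbf J')+L\,d(\mathbf J,\mathbf J')\}$ is $L$-Lipschitz everywhere and equals $f$ on $\mathcal B$. Release it with Laplace noise of scale $L/\varepsilon$. ∎

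Define the *insertion sensitivity*, and its version at distance $k$, by
$$\Delta(\mathbf I)=\max_{|T|\le w}\big(f(\mathbf I\cup T)-f(\mathbf I)\big),\qquad \Delta^{(k)}(\mathbf I)=\max_{d(\mathbf I,\mathbf J)\le k}\Delta(\mathbf J),$$
where $T$ ranges over sets of private tuples. Values outside $\mathrm{adom}(\mathbf I)$ are interchangeable and $T$ uses at most $\alpha w$ of them, so $\Delta(\mathbf I)$ can be computed in polynomial time. Inserting $T$ one tuple at a time gives
$$\Delta^{(k)}(\mathbf I)\le w\,LS^{(k+w-1)}(\mathbf I).\tag{2}$$

Let $\mathrm{bits}(x)=\lceil\log_2(x+1)\rceil$ and $\sigma_k(\mathbf I)=\mathrm{bits}(\Delta^{(k)}(\mathbf I))$. Since $\Delta^{(k)}$ is a nonnegative integer,
$$\Delta^{(k)}\le 2^{\sigma_k}-1\le2\Delta^{(k)}.\tag{3}$$

**Definition 2.** An interval $[lo,hi]$ of nonnegative integers is an *$r$-bracket* for $\mathbf I$ if $lo\le\sigma_r(\mathbf I)$ and $\sigma_0(\mathbf I)\le hi$. Its *width* is $hi-lo$.

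A bracket need not contain $\sigma_0(\mathbf I)$. Its upper end is a sufficient noise scale, and its lower end is a scale that we can afford at radius $r$.

## 3 Releasing the Count from a Bracket

### 3.1 A Linear Program for Insertions

We first relax the largest count that can be reached by $k$ insertions. Call a set $C\supseteq\mathrm{adom}(\mathbf I)$ of values *admissible* for $(\mathbf I,k)$ if $|C\setminus\mathrm{adom}(\mathbf I)|\le\alpha k$. Let $P$ and $T$ range over the sets of at most $w$ private tuples over $C$, including the empty set.

The following program has nonnegative variables $\mu_P$, and a nonnegative variable $z_{a,T}$ for each pair with $a\in q(\mathbf I\cup T)$:
$$
\begin{aligned}
\text{maximize}\quad&\sum_{a,T}z_{a,T}\\
\text{subject to}\quad&\sum_{T\supseteq P}z_{a,T}\le\mu_P&&\text{for all }a,P,\\
&\sum_{|P|=i}\mu_P\le\binom ki&&\text{for }i=0,\dots,w.
\end{aligned}
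$$
One may think of $\mu_P$ as indicating that all of $P$ is inserted. Let $U_k(\mathbf I)$ be the largest optimum over admissible sets $C$.

The optimum is monotone in $C$ and is unchanged by renaming values outside $\mathrm{adom}(\mathbf I)$. Any $C$ with exactly $\alpha k$ such values therefore attains it, and $U_k(\mathbf I)$ can be computed in $\mathrm{poly}(N,k)$ time. Clearly $U_k(\mathbf I)$ is nondecreasing in $k$.

**Lemma 3.1.** *For every $k\ge0$:*

*(a) $f(\mathbf I)\le U_k(\mathbf I)\le f(\mathbf I)+k^w\Delta(\mathbf I)$.*

*(b) $U_k(\mathbf I')\le U_{k+1}(\mathbf I)$ for all neighbors $\mathbf I,\mathbf I'$.*

*Proof.* (a) For the lower bound, set $\mu_\emptyset=1$ and $z_{a,\emptyset}=1$ for all $a\in q(\mathbf I)$.

For the upper bound, the constraints with $P=\emptyset$ show that each $a\in q(\mathbf I)$ contributes at most $1$. For the other answers, $T$ is nonempty and $z_{a,T}\le\mu_T$. Each $T$ occurs with at most $\Delta(\mathbf I)$ of these answers. They therefore contribute at most $\Delta(\mathbf I)\sum_{i=1}^w\binom ki\le k^w\Delta(\mathbf I)$.

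(b) If $\mathbf J\subseteq\mathbf J'$, a feasible solution for $\mathbf J$ over $C$ is feasible for $\mathbf J'$ over the admissible set $C\cup\mathrm{adom}(\mathbf J')$. Thus $U_k$ is monotone in the instance. Every neighbor of $\mathbf I$ is contained in $\mathbf I+t$ for some private tuple $t$, so it suffices to prove $U_k(\mathbf I+t)\le U_{k+1}(\mathbf I)$.

Take an optimal solution $(C,\mu,z)$ for $(\mathbf I+t,k)$. The set $C$ is admissible for $(\mathbf I,k+1)$. For each variable $z_{a,T}$, choose a witness $W\subseteq(\mathbf I+t)\cup T$ of $a$, and put $T^*=W\cap(T+t)$. Then $|T^*|\le w$ and $a\in q(\mathbf I\cup T^*)$. Move the mass $z_{a,T}$ to the pair $(a,T^*)$, and call the result $z'$. The objective is unchanged.

Set $\mu'_P=\mu_{P\setminus\{t\}}$. Since $T^*\supseteq P$ implies $T\supseteq P\setminus\{t\}$, the first family of constraints holds for $(\mu',z')$. For the second, split the sum according to whether $t\in P$:
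$$\sum_{|P|=i}\mu'_P\le\binom ki+\binom k{i-1}=\binom{k+1}i.\qquad∎$$

### 3.2 The Release Step

Selecting among $\mathrm{poly}(N)$ possible counts normally costs $\log N$ in the score. We avoid this cost by placing the candidates on grids in such a way that each grid has few candidates with a low score.

**Lemma 3.2.** *There is a mechanism* Release*, taking a public integer $F$ and a public interval $[lo,hi]$ of width at most $m$, that is $\varepsilon$-DP for all values of these parameters. If $f(\mathbf I)\le F$ and $[lo,hi]$ is an $r$-bracket for $\mathbf I$, then with probability at least $1-\gamma$ its error is at most*
$$2(2K)^w\Delta^{(r)}(\mathbf I),\qquad\text{where }K=O\Big(\frac1\varepsilon\log\frac{m+1}{\varepsilon\gamma}\Big).$$
*Its running time is polynomial in $N$, $F$, $hi$ and $K$.*

*Proof.* Let $K=\lceil C_w\varepsilon^{-1}\ln\frac{m+1}{\varepsilon\gamma}\rceil\ge2$, where $C_w$ is a large constant depending on $w$. Put $H=2\lceil2K+2\varepsilon^{-1}\ln(F+1)\rceil$ and $\tau_j=2^j-1$. A *candidate* is a pair $(j,y)$, where $j\in[lo,hi]$ and $y\in[0,F]$ is a multiple of $2^j$.

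For $L\in\{0,\dots,H\}$, say that $(j,y)$ is *$L$-consistent* with $\mathbf I$ if
$$y\le U_L(\mathbf I)\quad\text{and}\quad U_k(\mathbf I)\le y+\tau_j(k+L)^w\ \text{ for all }0\le k\le H-L.\tag{4}$$
This property is preserved when $L$ increases. Let $g(j,y)$ be the least $L$ for which it holds, or $H+1$ if there is none. Let $\ell_j=\min_y g(j,y)$, with the convention $\ell_{lo-1}=2K$. Release runs the exponential mechanism with the score
$$s(j,y)=\max\{g(j,y),\ 2K-\ell_{j-1}\}$$
and outputs $y$. The second term penalizes a grid when the next finer grid already fits the data.

*Privacy.* By Lemma 3.1(b), a candidate that is $L$-consistent with an instance, for $L<H$, is $(L+1)$-consistent with each neighbor. Hence $g$, $\ell_j$ and $s$ have sensitivity $1$.

*A candidate with a low score exists.* Let $j\in[lo,hi]$ satisfy $j\ge\sigma_0(\mathbf I)$, so that $\tau_j\ge\Delta(\mathbf I)$. Let $y$ be $f(\mathbf I)$ rounded down to a multiple of $2^j$. By Lemma 3.1(a),
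$$y\le U_1(\mathbf I),\qquad U_k(\mathbf I)\le y+\tau_j+k^w\tau_j\le y+\tau_j(k+1)^w.$$
Therefore
$$\ell_j\le1\quad\text{for all }j\in[lo,hi]\text{ with }j\ge\sigma_0(\mathbf I).\tag{5}$$
In particular $\ell_{hi}\le K$. The least $j\ge lo$ with $\ell_j\le K$ then has a candidate of score at most $K$.

*Few candidates have a low score.* If $s(j,y)=L\le H/2$, then (4) with $k=L$ gives
$$U_L(\mathbf I)-\tau_j(2L)^w\le y\le U_L(\mathbf I).$$
This leaves at most $(2L)^w+1$ values of $y$ for each $j$. By (1), each candidate of score above $H/2$ is chosen with probability at most $e^{-\varepsilon K/2}/(F+1)$. So the probability of choosing a score of at least $2K-1$ is at most
$$(m+1)\Big(e^{-\varepsilon K/2}+\sum_{L\ge2K-1}\big((2L)^w+1\big)e^{-\varepsilon(L-K)/2}\Big).$$
In the sum we have $L-K\ge L/3$. The expression is thus at most $(m+1)\cdot O(\varepsilon^{-w-1})\cdot e^{-\varepsilon K/12}$, which is at most $\gamma$ when $C_w$ is large enough.

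*Accuracy.* Suppose that $s(j,y)\le2K-2$. Then $\ell_{j-1}\ge2$, so by (5) either $j=lo$ or $j\le\sigma_0(\mathbf I)$. In both cases $j\le\sigma_r(\mathbf I)$, and (3) gives $\tau_j\le2\Delta^{(r)}(\mathbf I)$. Since $(j,y)$ is $2K$-consistent,
$$y\le U_{2K}(\mathbf I)\le f(\mathbf I)+(2K)^w\Delta(\mathbf I),\qquad f(\mathbf I)\le U_0(\mathbf I)\le y+\tau_j(2K)^w.$$
This proves the error bound. The computation consists of solving $H+1$ linear programs and scanning the candidates. ∎

### 3.3 Optimality at Constant Radius

All our mechanisms begin with the same *initial step*. Using privacy budget $\varepsilon/4$, release
$$\hat N=\max\Big\{4,\ \Big\lceil N+\tfrac4\varepsilon\ln\tfrac4\gamma+\mathrm{Lap}\big(\tfrac4\varepsilon\big)\Big\rceil\Big\}.$$
With probability at least $1-\gamma/4$, we have $N\le\hat N\le N+O(\varepsilon^{-1}\log(1/\gamma))$. A running time polynomial in $N+\hat N$ is polynomial in $N$ in expectation.

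Let $F$ be the number of disjuncts times $(\hat N+w)^n$, where $n$ is the largest number of atoms in a disjunct. If $N\le\hat N$, then $f(\mathbf I)\le F$ and $\Delta(\mathbf I)\le F$. So $[0,\mathrm{bits}(F)]$ is a $0$-bracket, of width $O(\log\hat N)$.

*Proof of Theorem 1.1, part 2.* After the initial step, run Release on this bracket with parameters $(\varepsilon/4,\gamma/4)$. With probability at least $1-\gamma$, the error is
$$O\Big(\varepsilon^{-w}\big(\log\log N+\log\tfrac1{\varepsilon\gamma}\big)^w\Big)\cdot\Delta(\mathbf I).$$
By (2), $\Delta(\mathbf I)\le w\,LS^{(w-1)}(\mathbf I)$. Apply Lemma 2.1(a) with $r=w$. ∎

## 4 Neighborhood Optimality with a Constant Ratio

By Lemma 3.2, it remains to find an $O(\log\log N)$-bracket of constant width. We derive a coarse estimate of $\sigma_k$, use it to narrow a bracket, and then iterate.

### 4.1 Estimating $\Delta^{(k)}(\cdot)$

A *cut* of an answer $a\in q(\mathbf I)$ is a set $D$ of private tuples of $\mathbf I$ with $a\notin q(\mathbf I\setminus D)$. Let $\nu(D)$ be the number of answers for which $D$ is an inclusion-minimal cut. Define
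$$A_k(\mathbf I)=\max\big(\{\Delta(\mathbf I)\}\cup\{\nu(D):1\le|D|\le k\}\big).$$

**Lemma 4.1.** *$A_k(\mathbf I)$ can be computed in time $w^k\,\mathrm{poly}(N,k)$, and*
$$A_k(\mathbf I)\le\Delta^{(k)}(\mathbf I)\le2^{k+w+1}A_k(\mathbf I).$$

*Proof.* For each answer $a$, we use the bounded search tree for hitting sets [4]. Start with $D=\emptyset$. While $|D|<k$ and $\mathbf I\setminus D$ contains a witness of $a$, branch on which tuple of that witness to add to $D$. There are at most $w^k$ leaves, and they include all minimal cuts of size at most $k$. Testing the leaves for minimality and tallying them gives all nonzero values $\nu(D)$ with $|D|\le k$.

For the first inequality, fix $t\in D$. Inserting $t$ into $\mathbf I\setminus D$ restores every answer for which $D$ is a minimal cut. Hence $\nu(D)\le\Delta(\mathbf I\setminus D)$.

For the second, write an instance within distance $k$ as $\mathbf J=(\mathbf I\setminus D)\cup X$, with $D\subseteq\mathbf I$ and $|D|,|X|\le k$. Let $|T|\le w$, and consider an answer $a\in q(\mathbf J\cup T)\setminus q(\mathbf J)$.

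- If $a\notin q(\mathbf I)$, then $a\in q(\mathbf I\cup T')$ for some $T'\subseteq X\cup T$ of size at most $w$. There are at most $2^{k+w}\Delta(\mathbf I)$ such answers.
- If $a\in q(\mathbf I)$, then $D$ is a cut of $a$ and contains a minimal one. There are at most $2^kA_k(\mathbf I)$ such answers.

Adding the two bounds proves the inequality. ∎

The estimates $A_k$ need not interleave between neighbors, so we inflate them. Put
$$\phi(k)=(w+2)k^2,\qquad\hat\sigma_k(\mathbf I)=\mathrm{bits}(A_k(\mathbf I))+\phi(k).$$

**Lemma 4.2.** *We have $\hat\sigma_0=\sigma_0$ and $\hat\sigma_k\le\sigma_k+\phi(k)$. For all neighbors $\mathbf I,\mathbf I'$, we have $\hat\sigma_k(\mathbf I')\le\hat\sigma_{k+1}(\mathbf I)$.*

*Proof.* The first two claims follow from $A_0=\Delta$ and $A_k\le\Delta^{(k)}$. For the third, Lemma 4.1 gives
$$A_k(\mathbf I')\le\Delta^{(k)}(\mathbf I')\le\Delta^{(k+1)}(\mathbf I)\le2^{k+w+2}A_{k+1}(\mathbf I),$$
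and $\phi(k+1)-\phi(k)\ge k+w+2$. ∎

### 4.2 Narrowing a Bracket

**Lemma 4.3.** *Let $[lo,hi]$ be a public interval of width at most $m$, and let $K=\lceil2\varepsilon^{-1}\ln\frac{m+1}\gamma\rceil$. There is an $\varepsilon$-DP mechanism* Narrow *that returns a subinterval of width at most $\phi(2K)$ in time $w^{2K}\mathrm{poly}(N,K,hi)$. If the input is an $r$-bracket for $\mathbf I$, then with probability at least $1-\gamma$ the output is a $\max\{r,2K\}$-bracket for $\mathbf I$.*

*Proof.* For $lo\le j<hi$, let $h_j$ be the least $k<2K$ with $\hat\sigma_k(\mathbf I)>j$, or $2K$ if there is none. Put $h_{lo-1}=0$ and $h_{hi}=2K$. By Lemma 4.2, each $h_j$ has sensitivity $1$. Choose $j\in[lo,hi]$ by the exponential mechanism with score $\max\{h_{j-1},\,2K-h_j\}$, and return
$$\big[\max\{lo,\ j-\phi(2K)\},\ j\big].$$

The least $j$ with $h_j\ge K$ has score at most $K$. By (1), the chosen score is less than $2K$ except with probability $(m+1)e^{-\varepsilon K/2}\le\gamma$. Assume that it is.

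Since $h_j\ge1$, either $j=hi$ or $\hat\sigma_0(\mathbf I)\le j$. In both cases $\sigma_0(\mathbf I)\le j$, as required of the upper end.

Since $h_{j-1}<2K$, either $j=lo$, or some $k<2K$ satisfies
$$j\le\hat\sigma_k(\mathbf I)\le\sigma_{2K}(\mathbf I)+\phi(2K).$$
In both cases the new lower end is at most $\sigma_{\max\{r,2K\}}(\mathbf I)$. ∎

### 4.3 The Complete Mechanism

The number of rounds of Narrow grows with $N$, so an equal division of the privacy budget would not give a constant width. Apart from the first round, which determines the radius, we give more budget to narrower brackets.

*Proof of Theorem 1.1, part 1.* The mechanism has four steps.

1. Run the initial step of Section 3.3.
2. Run Narrow on $[0,\mathrm{bits}(F)]$ with parameters $(\varepsilon/4,\gamma/4)$. Let $K_0$ be its value of $K$, and put $m_1=\phi(2K_0)$.
3. For $i=1,2,\dots$, set
$$\varepsilon_i=\frac{\varepsilon}{8m_i^{1/4}},\qquad\gamma_i=\frac{\gamma}{8m_i^{1/4}},\qquad K_i=\Big\lceil\frac2{\varepsilon_i}\ln\frac{m_i+1}{\gamma_i}\Big\rceil.$$
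If $\phi(2K_i)>m_i/16$, go to step 4. Otherwise run Narrow on the current interval, with width bound $m_i$ and parameters $(\varepsilon_i,\gamma_i)$, and put $m_{i+1}=\phi(2K_i)$.
4. Run Release on the current interval, with width bound $m_i$ and parameters $(\varepsilon/4,\gamma/4)$.

*Privacy.* The schedule depends on the data only through $\hat N$. The numbers $m_i\ge1$ decrease by a factor of at least $16$ in each round, so $\sum_im_i^{-1/4}\le2$. Hence $\sum_i\varepsilon_i\le\varepsilon/4$ and $\sum_i\gamma_i\le\gamma/4$. The mechanism is $\varepsilon$-DP by composition, and all its steps succeed with probability at least $1-\gamma$. Assume from now on that they do.

*Radius.* Each executed round has $\phi(2K_i)\le m_1=\phi(2K_0)$, so $K_i\le K_0$. By Lemma 4.3, the final interval is a $2K_0$-bracket. The upper bound on $\hat N$ gives $2K_0\le r$ for a deterministic
$$r=O\Big(\varepsilon^{-1}\big(\log\log N+\log\tfrac1{\varepsilon\gamma}\big)\Big).$$

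*Ratio.* When step 3 stops, the width bound $m=m_i$ satisfies
$$m<16\,\phi(2K_i)=O\big(\varepsilon^{-2}\sqrt m\,\log^2(m/\gamma)\big).$$
This implies $\log(m+1)=O(\log\frac1{\varepsilon\gamma})$. By Lemma 3.2 and (2), the error is
$$O\Big(\varepsilon^{-w}\log^w\tfrac1{\varepsilon\gamma}\Big)\cdot LS^{(r+w-1)}(\mathbf I).$$
Lemma 2.1(a) gives neighborhood optimality with radius $r+w$ and a ratio independent of $N$.

*Running time.* In every execution, $w^{2K_i}\le w^{2K_0}=(\log\hat N/\gamma)^{O(1/\varepsilon)}$, which is $O(\hat N)$ for fixed $\varepsilon$ and $\gamma$. All other factors are polynomials whose degree depends only on $q$. ∎

## 5 Neighborhood Lower Bounds

### 5.1 A General Lower Bound

The hard instances are close to each other, and their counts fall short of a common value by amounts of different orders of magnitude. The next lemma also covers $(\varepsilon,\delta)$-DP, which allows an additive term $\delta$ in the privacy inequality.

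**Lemma 5.1.** *Let $\mathbf I_1,\dots,\mathbf I_m$ be at pairwise distance at most $D\ge1$. Suppose that, for some $F_0$, some $v>0$ and some $\lambda\ge2c\,\varepsilon^{-1}\ln(1/\gamma)$,*
$$f(\mathbf I_j)=F_0-v4^j,\qquad LS^{(2r)}(\mathbf I_j)\le v4^j/\lambda\qquad\text{for all }j.$$
*If an $(\varepsilon,\delta)$-DP mechanism with $\delta\le1/(mD)$ is $(r,c)$-neighborhood optimal on every $\mathbf I_j$, then $D\ge\varepsilon^{-1}\ln(m/3)$.*

*Proof.* By Lemma 2.1(b), the error on $\mathbf I_j$ is at most $v4^j/2$. With probability at least $3/4$, the output on $\mathbf I_j$ therefore lies in
$$\big[F_0-\tfrac32v4^j,\ F_0-\tfrac12v4^j\big].$$
These intervals are disjoint. By group privacy, each has probability at least $\frac34e^{-\varepsilon D}-D\delta$ on input $\mathbf I_1$. Summing over $j$ gives $\frac34me^{-\varepsilon D}\le2$. ∎

### 5.2 Lower Bound for $q_w$

*Proof of Theorem 1.2.* We may assume that $N$ is large and that $rc^{1/w}\le\log\log N$. Put
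$$\rho=2r,\qquad m=\lfloor\sqrt{\log N}\rfloor,\qquad k=\Big\lceil(\rho+2)\big(2c\,\varepsilon^{-1}\ln(1/\gamma)\big)^{1/w}\Big\rceil.$$

Divide the values of $x$ into layers $1,\dots,m$ so that the first $j$ layers together have $k^w4^j$ values. Give each value a *type* $u\in\mathbb Z_k^w$, using all types equally often within each layer. For a value $x$ of type $u$ in layer $l$, the public relation $R$ contains the tuples
$$\big(x,\ (j,u_1+i),\ \dots,\ (j,u_w+i)\big),\qquad1\le j<l,\quad0\le i\le\rho+1.$$
In $\mathbf I_j$, each private relation is $\{j\}\times\mathbb Z_k$. The instances have size $2^{O(\sqrt{\log N})}\le N$ and pairwise distance at most $wk$. The answers on $\mathbf I_j$ are the values in layers above $j$, so $f(\mathbf I_j)=k^w4^m-k^w4^j$.

Let $\mathbf J,\mathbf J'$ be neighbors, both within distance $\rho+1$ of $\mathbf I_j$. Since $k\ge\rho+2$, a value in a layer above $j$ has $\rho+2$ disjoint witnesses in $\mathbf I_j$. It is thus an answer on both $\mathbf J$ and $\mathbf J'$.

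An answer in $q(\mathbf J)\setminus q(\mathbf J')$ therefore lies in the first $j$ layers. Any of its witnesses in $\mathbf J$ contains the unique tuple of $\mathbf J\setminus\mathbf J'$ and is disjoint from $\mathbf I_j$. There are at most $(\rho+1)^{w-1}$ such sets. Each is a witness for at most $\rho+2$ types, and each type has $4^j$ values in the first $j$ layers. The same bound holds with $\mathbf J$ and $\mathbf J'$ exchanged, so
$$LS^{(\rho)}(\mathbf I_j)\le(\rho+2)^w4^j.$$

Apply Lemma 5.1 with $v=k^w$, $\lambda=(k/(\rho+2))^w$ and $D=wk$, noting that $mD\le\log N$. It gives $k=\Omega(\log\log N)$, and $k=O(rc^{1/w})$. ∎

**Remark 1.** The instances differ only by substitutions, so the bound also holds when $N$ is public.

**Remark 2.** Monotonicity alone does not give Theorem 1.1. Consider
$$\{x:\exists u\,(A(x,u)\wedge\forall y\,(B(u,y)\to S(y)))\},$$
where only $S$ is private. Take disjoint sets $Y_1,\dots,Y_m$ of size $2r+1$, and disjoint sets $X_1,\dots,X_m$ with $|X_j|=j$. Let $u$ range over the $(r+1)$-subsets of the sets $Y_j$, let $B$ be the membership relation, and let $A$ relate every $x\in X_j$ to every $u\subseteq Y_j$.

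The count equals $j$ throughout the $r$-neighborhood of the instance with $S=Y_j$. A mechanism with any finite ratio must therefore output exactly $j$ on that instance with probability at least $3/4$. Group privacy gives $m\le\frac43e^{\varepsilon(2r+1)}$. The instances have size $O(m^2r4^r)$, so taking $m=\lfloor N^{1/4}\rfloor$ shows that $r=\Omega(\log N)$.

## 6 Self-join-free CQs

In this section $q$ is a self-join-free CQ without constants or inequalities, and every atom has at least one variable. Two variables are *adjacent* if they share an atom. This divides $q$ into connected components.

Suppose first that $q$ is connected, and let $S$ be a private atom. The *blocks* of $S$ are the connected components of the variables that remain after $var(S)$ is removed. A block is *live* if it contains an output variable. An atom is *$S$-live* if it meets a live block, and *$S$-dead* otherwise. Each atom meets at most one block, and $S$ itself is $S$-dead.

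**Definition 3.** The private atom $S$ is *tame* if at least one of the following holds.

- (T1) $O\subseteq var(S)$.
- (T2) Some private atom has all its variables in $O\cap var(S)$.
- (T3) Some variable of $O\cap var(S)$ occurs only in atoms that are both private and $S$-dead.

Otherwise $S$ is *wild*. If $q$ is disconnected, the definition is applied within the connected component of $S$.

**Example 1.** In a full CQ, every private atom satisfies (T2). In $\pi_{x,z}(R(x,y)\Join S(y,z))$ with both relations private, both atoms satisfy (T3). In $\pi_{x,z}(R(x,z)\Join S(z,y))$, a private $S$ is wild.

In $\pi_x(R(x,y)\Join S(y))$, a private $S$ is wild, while a private $R$ satisfies (T1). The $\ell_2$-error barrier for this query is printed in the arXiv version of [7] with the binary relation private. Its flat-neighborhood argument needs the unary relation to be the private one.

### 6.1 Queries with Only Tame Atoms

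For an instance $\mathbf J$ and a private tuple $s$, let $Q(\mathbf J,s)$ be the set of answers that have a witness in $\mathbf J$ containing $s$. Define
$$\Psi(\mathbf I)=\max_{|T|\le w}\ \max_s|Q(\mathbf I\cup T,s)|.$$
This quantity is a relative of the residual multiplicities of [6, 7]. Tameness ensures that it does not overestimate the sensitivity.

**Lemma 6.1.** *We have $\Delta(\mathbf I)\le w\Psi(\mathbf I)$, and $\Psi(\mathbf I')\le(w+1)\Psi(\mathbf I)$ for all neighbors. If $q$ is connected and all its private atoms are tame, then $\Psi(\mathbf I)\le\max\{1,\Delta^{(w+1)}(\mathbf I)\}$.*

*Proof.* Every answer gained by inserting $T$ lies in $Q(\mathbf I\cup T,s)$ for some $s\in T$. This proves the first claim.

For the second, let $\mathbf I'\subseteq\mathbf I+t$ and $|T|\le w$. A witness in $\mathbf I'\cup T$ lies in $\mathbf I\cup T'$ for one of at most $w+1$ maximal subsets $T'\subseteq T+t$ of size at most $w$. A union bound gives the claim.

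For the third, let $\mathbf J=\mathbf I\cup T$, let $Q=Q(\mathbf J,s)$ be nonempty, and let $S$ be the atom of $s$. All answers in $Q$ agree with $s$ on $O\cap var(S)$.

Under (T1), this gives $|Q|=1$.

Under (T2), all valuations that produce an answer in $Q$ map the atom given by (T2) to the same tuple $t$. Deleting $t$ removes all of $Q$, so $|Q|\le\Delta(\mathbf J\setminus\{t\})$.

Under (T3), let $x$ be the variable given by that condition. For each $a\in Q$, choose a valuation $\theta_a$ into $\mathbf J$ that produces $a$ and maps $S$ to $s$. Fix one of these valuations, $\theta$, and a value $*\notin\mathrm{adom}(\mathbf J)$. Let $\theta'_a$ equal $\theta_a$ on the live blocks, $*$ on $x$, and $\theta$ elsewhere.

Live atoms do not contain $x$, so $\theta'_a$ maps them as $\theta_a$ does. It maps dead atoms without $x$ as $\theta$ does. The remaining atoms are private, and it maps them to at most $w$ tuples that do not depend on $a$. Inserting these tuples creates $|Q|$ new answers, namely those of $Q$ with $x$ changed to $*$. Hence $|Q|\le\Delta(\mathbf J)$. ∎

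*Proof of the first part of Theorem 1.3.* Suppose that $q$ is connected. Put $\psi(\mathbf I)=\mathrm{bits}(w\Psi(\mathbf I))$ and $b=\lceil\log_2(w+1)\rceil$. Like $\Delta$, the function $\psi$ can be computed in polynomial time. By Lemma 6.1, it has sensitivity at most $b$ and satisfies
$$\sigma_0\le\psi\le\sigma_{w+1}+b+1.$$

After the initial step, release $\tilde\psi=\psi(\mathbf I)+\mathrm{Lap}(4b/\varepsilon)$. With $\eta=4b\,\varepsilon^{-1}\ln(4/\gamma)$, set
$$hi=\max\{0,\lceil\tilde\psi+\eta\rceil\},\qquad lo=\max\{0,\ hi-\lceil2\eta\rceil-b-2\}.$$
This interval has constant width. With probability at least $1-\gamma/4$ we have $|\tilde\psi-\psi|\le\eta$, and then it is a $(w+1)$-bracket. Running Release with parameters $(\varepsilon/4,\gamma/4)$ gives error $O(LS^{(2w)}(\mathbf I))$, by (2).

For a disconnected query we use induction on the number of components. Write $f=f_1f_2$, where the factors involve disjoint relations. A factor without private atoms is computed exactly. Dividing $\varepsilon$ and $\gamma$ between the factors, estimate each $f_i$ with error $O(L_i)$, where $L_i$ is its value of $LS^{(r)}$ and $r$ is a constant. The product of the estimates has error $O(L_1f_2+f_1L_2+L_1L_2)$.

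The two parts of the instance can be changed independently, and $f_2$ is at least $L_2$ somewhere within distance $r+1$. Each of the three terms is therefore at most $LS^{(2r+1)}(\mathbf I)$. Lemma 2.1(a) completes the proof. ∎

### 6.2 Queries with a Wild Atom

We first choose a wild atom for which a single variable reaches all private dead atoms.

**Lemma 6.2.** *A connected query with a wild atom has a wild atom $S$, a live block $C_1$ of $S$, and a variable $z\in var(S)$ adjacent to $C_1$, such that every private $S$-dead atom contains $z$ and contains an existential variable.*

*Proof.* Choose a wild atom $S$ whose set of dead atoms is inclusion-minimal. Since (T1) fails, it has a live block $C_1$. By connectivity, some $z\in var(S)$ is adjacent to $C_1$.

Let $S'$ be a private $S$-dead atom. It meets no live block of $S$, so $O\cap var(S')\subseteq O\cap var(S)$. As (T2) fails for $S$, the atom $S'$ has an existential variable.

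Each live block of $S$ is connected, avoids $var(S')$ and contains an output variable. It thus lies in a live block of $S'$, and so every $S'$-dead atom is $S$-dead. It follows that each of (T1)–(T3) for $S'$ would imply the same condition for $S$. Hence $S'$ is wild. By minimality, $S$ and $S'$ have the same dead atoms, and in particular $S$ is $S'$-dead.

If $z\notin var(S')$, then $z$ would belong to the live block of $S'$ that contains $C_1$. This would make $S$ an $S'$-live atom, a contradiction. ∎

*Proof of the second part of Theorem 1.3.* We may assume that $N$ is large and that $cr\le\log\log N$. Put
$$\rho=2r,\qquad m=\lfloor\sqrt{\log N}\rfloor,\qquad k=\lceil4c\,\varepsilon^{-1}\ln(1/\gamma)\rceil.$$
Apply Lemma 6.2 to a component that has a wild atom, obtaining $S$, $C_1$ and $z$.

Populate each component without output variables by $\rho+2$ valuations with disjoint values. It then stays satisfied under any $\rho+1$ changes, and we ignore it. Treat each other component not containing $S$ as an additional live block. Let $C_1,\dots,C_p$ be all the live blocks, and let $Z\ni z$ be the set of variables of $S$ adjacent to $C_1$.

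*The instances.* Put $\Lambda=4\alpha(\rho+1)+mk+1$ and $B=2^p\Lambda^{|O|}$. For each *level* $j\in\{1,\dots,m\}$, create $k$ *groups* of $B4^j$ elements each, all disjoint. Let $\Omega$ be the union of the groups.

For $\omega=(\omega_1,\dots,\omega_p)\in\Omega^p$, give each variable a *label*:

- a variable of $C_b$ has label $\omega_b$;
- a variable of $Z$ has as its label the name of the group of $\omega_1$;
- every other variable has label $0$.

For $1\le i\le\rho+2$, let $\theta_{\omega,i}$ map each output variable to $(\text{label},0)$ and each existential variable to $(\text{label},i)$. It produces an answer $a_\omega$ that does not depend on $i$. These answers are distinct, because every live block has an output variable.

Let $\mathbf I_0$ consist of all tuples used by the valuations $\theta_{\omega,i}$, and call these tuples *old*. Obtain $\mathbf I_j$ by deleting the $S$-tuples whose $z$-label names a group of level $j$. Exactly $k(\rho+2)$ tuples are deleted, so $\mathbf I_1,\dots,\mathbf I_m$ are at pairwise distance at most $k(\rho+2)$. They have size $2^{O(\sqrt{\log N})}\le N$.

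*The counts.* If a valuation maps all atoms meeting $C_b$ to old tuples, then by connectivity all variables of $C_b$ have one label $\omega_b$. For $b=1$, the variables of $Z$ are then labeled by the group of $\omega_1$. Moreover, since (T3) fails, every output variable of $S$ occurs in a live or public atom. We conclude:

$(*)$ *A valuation that maps all live atoms and all public atoms to old tuples produces some $a_\omega$, and it labels $z$ by the group of $\omega_1$.*

Thus $q(\mathbf I_j)$ consists of the answers $a_\omega$ for which $\omega_1$ is not of level $j$. With $v=kB|\Omega|^{p-1}$, this gives
$$f(\mathbf I_j)=|\Omega|^p-v4^j.$$

*The sensitivities.* Let $\mathbf J,\mathbf J'$ be neighbors, one of which is within distance $\rho$ of $\mathbf I_j$. Let $E$ be the set of tuples in which $\mathbf J$ or $\mathbf J'$ differs from $\mathbf I_j$, and let $V$ be the set of values in $E$. Then $|E|\le2(\rho+1)$ and $|V|\le2\alpha(\rho+1)$.

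Call an answer *exceptional* if it is produced by a valuation into $\mathbf I_j\cup E$ that maps some live atom into $E$. We count these answers. For such a valuation, call a live block *disturbed* if an atom meeting it is mapped into $E$.

- In an undisturbed block, the output variables jointly have at most $|\Omega|$ possible values.
- In a disturbed block, take a shortest path within the block from an output variable $x$ to a variable of an atom mapped into $E$. Every step uses an atom mapped to an old tuple, and so preserves the label. Hence $x$ has a value in $V$, or has the value $(l,0)$ for the label $l$ of a value in $V$. This gives at most $2|V|\le\Lambda$ possibilities.
- An output variable of $S$ has at most $|V|+mk+1\le\Lambda$ possible values.

At least one block is disturbed. Summing over the possible sets of disturbed blocks, we find at most $B|\Omega|^{p-1}$ exceptional answers.

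Now let $a\in q(\mathbf J)\setminus q(\mathbf J')$ be an answer that is not exceptional, and take a valuation into $\mathbf J$ that produces it. By $(*)$, $a=a_\omega$ for some $\omega$. The valuation uses the unique tuple $t\in\mathbf J\setminus\mathbf J'$. Since $t\in E$, it uses $t$ at a private dead atom. That atom contains $z$, so $t$ determines the group of $\omega_1$.

We claim that this group has level $j$. Otherwise all $\rho+2$ valuations $\theta_{\omega,i}$ map into $\mathbf I_j$. Their live tuples avoid $E$ because $a$ is not exceptional, so their live and public tuples belong to $\mathbf J'$. Their sets of private dead tuples are pairwise disjoint, because every private dead atom has an existential variable. As $\mathbf J'$ lacks at most $\rho+1$ tuples of $\mathbf I_j$, one of these valuations maps into $\mathbf J'$. This contradicts $a\notin q(\mathbf J')$.

So $q(\mathbf J)\setminus q(\mathbf J')$ contains at most $B4^j|\Omega|^{p-1}$ answers that are not exceptional. The argument is symmetric in $\mathbf J$ and $\mathbf J'$, and therefore
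$$LS^{(\rho)}(\mathbf I_j)\le2B4^j|\Omega|^{p-1}=\frac{v4^j}{k/2}.$$

Lemma 5.1 with $\lambda=k/2$ gives $k(\rho+2)=\Omega(\log\log N)$, that is, $cr=\Omega(\log\log N)$. ∎

## 7 Open Problems

Theorem 1.1 matches the bound $c\,r^w=\Omega((\log\log N)^w)$ at its two ends. We do not know whether the intermediate points can be attained in polynomial time. The dichotomy is proved only for self-join-free CQs, and it is open whether self-joins or unions produce other radii. Finally, our linear programs have polynomial size but can be large, and we have not implemented them. It would be useful to obtain the same guarantees from a small number of aggregate queries.
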